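\documentclass[12pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{\mathbb{R}}
\newcommand\cN{\mathcal{N}}
\newcommand\cI{\mathcal{I}}
\newcommand\nor[2]{\left\|#1\right\|_{#2}}
\newcommand\scal[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{hypo}{Assumption}

\title{A short proof of large time controllability for the defocusing cubic Schr\"odinger equation on some compact manifolds of dimension 3}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of C.~Laurent's theorem on the global internal controllability in $H^1$, in large time, of the defocusing cubic Schr\"odinger equation on a compact manifold of dimension $3$. The hypotheses are his: geometric control, unique continuation for smooth potentials, and a bilinear Strichartz estimate. On a very short time interval, a high frequency estimate for the linear flow carries over to the difference of two large nonlinear solutions. This one inequality replaces the linearisation, propagation of compactness and propagation of regularity theorems of the earlier proofs. Exponential stabilization on bounded sets follows under the same hypotheses.
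\end{abstract}

{\bf Key words.} Controllability, Stabilization, Observability, Nonlinear Schr\"odinger equation

\vspace{0.2cm}
{\bf AMS subject classifications.} 93B05, 93B07, 93D15, 35Q55

\tableofcontents

\section*{Introduction}

Let $M$ be a smooth compact Riemannian manifold of dimension $3$ without boundary, and let $\Delta$ be its Laplace--Beltrami operator. This article is concerned with the control system
\begin{equation}\label{nls}
i\partial_t u+\Delta u=|u|^2u+g\quad\text{on }[0,T]\times M,\qquad u(0)=u_0\in H^1(M),
\end{equation}
where $g$ acts in an open set $\omega\subset M$. Our purpose is a simple proof of the following theorem of C.~Laurent \cite[Theorem 0.1]{Laurent}. The three assumptions are recalled below. The Bourgain space $X^{1,b}_T\subset C([0,T],H^1)$, with $b>1/2$ close to $1/2$, is defined in Section \ref{sectCauchy}.

\begin{theorem}\label{thmcontrol}
Suppose that $(M,\omega)$ satisfies Assumptions \ref{GCC}, \ref{UC} and \ref{bilin}, and let $R_0>0$. There are $T>0$ and $C>0$ with the following property. Whenever $\nor{u_0}{H^1}\leq R_0$ and $\nor{u_1}{H^1}\leq R_0$, one can find $g\in C([0,T],H^1)$, supported in $[0,T]\times\overline\omega$ and with $\nor{g}{L^\infty([0,T],H^1)}\leq C$, for which the unique solution $u\in X^{1,b}_T$ of \eqref{nls} satisfies $u(T)=u_1$.
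\end{theorem}

We fix a real function $a\in C^\infty(M)$ with $\omega=\{a\neq0\}$; every open set has this form. The proof of Theorem \ref{thmcontrol} involves no damped equation, but a few more lines give the stabilization theorem of \cite{Laurent} as well.

\begin{theorem}\label{thmstab}
Under Assumptions \ref{GCC}, \ref{UC} and \ref{bilin}, the problem
\begin{equation}\label{damped}
i\partial_t u+\Delta u-a(1-\Delta)^{-1}a\,\partial_tu=(1+|u|^2)u,\qquad u(0)=u_0\in H^1,
\end{equation}
has a unique solution for $t\geq0$ that lies in $X^{1,b}_T$ for all $T>0$. There is $\gamma>0$, and for each $R_0>0$ a constant $C$, such that
$$\nor{u(t)}{H^1}\leq Ce^{-\gamma t}\nor{u_0}{H^1}\quad\text{for }t\geq0,\ \nor{u_0}{H^1}\leq R_0 .$$
\end{theorem}

The assumptions are those of \cite{Laurent}.

\begin{hypo}[Geometric control]\label{GCC}
For some $T_0>0$, each unit speed geodesic meets $\omega$ at a time in $[0,T_0[$.
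\end{hypo}

\begin{hypo}[Unique continuation]\label{UC}
Let $T>0$ and $v,V_1,V_2\in C^\infty([0,T]\times M)$. If $i\partial_tv+\Delta v+V_1v+V_2\overline v=0$ on $[0,T]\times M$ and $v=0$ on $[0,T]\times\omega$, then $v=0$.
\end{hypo}

\begin{hypo}[Bilinear estimate]\label{bilin}
There are $s_0\in[0,1[$ and $C>0$ such that
$$\nor{e^{it\Delta}f_1\,e^{it\Delta}f_2}{L^2([0,1]\times M)}\leq C\min(N_1,N_2)^{s_0}\nor{f_1}{L^2}\nor{f_2}{L^2}$$
whenever $N_j\geq1$ and $f_j=\mathbf 1_{[N_j,2N_j[}(\sqrt{1-\Delta})f_j$ for $j=1,2$.
\end{hypo}

Assumption \ref{bilin} holds on $\mathbb T^3$ \cite{Bourgain} and on $S^3$ and $S^2\times S^1$ \cite{BGT3}. Open subsets of these manifolds that satisfy the other two are given in \cite{Laurent}.

The proofs in \cite{Laurent} extend the method of B.~Dehman, P.~G\'erard and G.~Lebeau \cite{DGL} from surfaces to dimension $3$. They require the action of pseudodifferential operators on Bourgain spaces, microlocal defect measures and their propagation, a microlocal propagation of regularity, and a linearisation theorem. C.~Loyola \cite{Loyola} has since removed Assumption \ref{UC} on the manifolds just listed, by adding a propagation of analyticity to these tools. K.~Le Balc'h and J.~Martin \cite{LBM} obtained quantitative results on tori, for particular control regions, with Carleman estimates and Morawetz multipliers. On the circle, J.~Niu and S.~Xiang \cite{NX} proved global controllability in small time. We keep the setting of \cite{Laurent} and only simplify the proof.

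The argument rests on the inequality
\begin{equation}\label{key}
\nor{u(0)-v(0)}{H^s}\leq C\nor{a(u-v)}{L^2([0,\tau],H^s)}+C\nor{u(0)-v(0)}{H^{-1}}
\end{equation}
for uncontrolled solutions $u,v$ with data in a bounded subset of $H^s$, $s\geq1$. For the linear flow, \eqref{key} holds with the first term on the right replaced by a time \emph{average}, whose coefficient does not depend on $\tau$. The nonlinearity changes this average by $O(\tau^\theta)\nor{u(0)-v(0)}{H^s}$ with $\theta>0$, which is absorbed for small $\tau$ however large the data are. We then use \eqref{key} twice. When $v$ is a time translate of $u$, it shows that a solution that is stationary on $\omega$ is smooth. When $v=0$, it turns weak convergence into strong convergence. An observability estimate for the uncontrolled equation follows, and from it the controls are easily built.

Several ideas come from earlier work. Linear observability under Assumption \ref{GCC} is due to G.~Lebeau \cite{Lebeau}. The uniformity in $\tau$ appears, at the $L^2$ level, in N.~Burq and H.~Zhu \cite[Lemma 8]{BZhu}, who deduce it from \cite{BZ} and use it for linear observability from measurable sets of times. We prove it by the classical positive commutator method. Compactness--uniqueness and time difference quotients go back to C.~Bardos, G.~Lebeau and J.~Rauch \cite{BLR}. Estimates for differences of trajectories are used to prove the smoothness of attractors by I.~Chueshov and I.~Lasiecka \cite{CL}, and \cite{Loyola} contains a result on finitely many determining modes in the spirit of \eqref{key}. The operator $a(1-\Delta)^{-1}a\partial_t$ is that of \cite{DGL}. Lowering the energy by successive controls is the plan of the second proof in \cite{Laurent}, which needs unique continuation for rough potentials. The local step is the method of J.-L.~Lions \cite{Lions}, and the comparison of damped and undamped solutions is that of A.~Haraux \cite{Haraux}. What is new here is the derivation of \eqref{key} by short time perturbation, and its use in place of the propagation theorems.

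No result of control theory is assumed. We use the symbolic calculus, G\aa rding's inequality, and the elementary linear estimates \eqref{linest}. Bourgain spaces serve only to solve the Cauchy problem. The trilinear estimate needed there is due to N.~Burq, P.~G\'erard and N.~Tzvetkov \cite{BGT}, and its proof is included in the Appendix.

\section{The Cauchy problem}\label{sectCauchy}

Assumptions \ref{GCC}, \ref{UC} and \ref{bilin} are in force from now on. We write
$$A=1-\Delta,\quad S(t)=e^{-itA},\quad \nor{f}{s}=\|A^{s/2}f\|_{L^2},\quad \scal{f}{h}=\int_Mf\overline h,\quad \cN(u)=|u|^2u .$$
Since $H^1\subset L^6$, the map $\cN:H^1\to L^2$ is Lipschitz on bounded sets. Multiplying $u$ and $g$ by $e^{-it}$ turns \eqref{nls} into the case $\kappa=1$ of
\begin{equation}\label{eq}
i\partial_tu=Au+\kappa\,\cN(u)+g,\qquad u(0)=u_0,\qquad\kappa\in\{0,1\}.
\end{equation}
Allowing $\kappa=0$ lets us treat the linear equation at the same time. A solution with $g=0$ is called \emph{free}. The energy
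$$E(u)=\frac12\nor{u}{1}^2+\frac\kappa4\nor{u}{L^4}^4$$
is comparable to $\nor{u}{1}^2$ on bounded subsets of $H^1$.

The space $X^{s,b}$ has the norm $\nor{S(-t)u(t)}{H^b(\R,H^s)}$, and $X^{s,b}_T$ is the Hilbert space of restrictions to $[0,T]$. Using $e^{it\Delta}$ instead of $S(t)$ gives the same spaces, and multiplication by $e^{\pm it}$ preserves them. The next lemma is proved in the Appendix.

\begin{lemma}\label{lemtri}
There is $b'\in\,]0,1/2[$ such that, for all $b>1/2$, $s\geq1$ and all intervals $I\subset[0,1]$,
$$\nor{\mathbf 1_I(t)\,u_1\overline{u_2}u_3}{X^{s,-b'}}\leq C_s\nor{u_1}{X^{s,b}}\nor{u_2}{X^{s,b}}\nor{u_3}{X^{s,b}}.$$
\end{lemma}

Fix any $b\in\,]1/2,1-b'[$. Put $\theta=1-b-b'>0$, $X^s_T=X^{s,b}_T$, and
$$\cI F(t)=-i\int_0^tS(t-t')F(t')\,dt'.$$
The space $X^s_T$ embeds in $C([0,T],H^s)$, and for $0<T\leq1$ one has, with $C$ independent of $T$,
\begin{equation}\label{linest}
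\begin{gathered}
\sup_{[0,T]}\nor{u(t)}{s}\leq C\nor{u}{X^s_T},\qquad \nor{S(t)f}{X^s_T}\leq C\nor{f}{s},\\
\nor{\cI F}{X^s_T}\leq CT^\theta\nor{F}{X^{s,-b'}}.
\end{gathered}
\end{equation}
These are one dimensional estimates in $H^b(\R)$; see \cite{Ginibre} or \cite[Proposition 2.11]{BGT}. The last one applies in particular to $F\in L^2([0,T],H^s)$. Combined with Lemma \ref{lemtri}, it gives, for $s\geq1$,
\begin{equation}\label{cubic}
\nor{\cI(\cN(u)-\cN(v))}{X^s_T}\leq C_sT^\theta\left(\nor{u}{X^s_T}^2+\nor{v}{X^s_T}^2\right)\nor{u-v}{X^s_T}.
\end{equation}
The following consequences are standard.

\begin{prop}\label{propCauchy}
{\rm(i)} For $T>0$, $u_0\in H^1$ and $g\in L^2([0,T],H^1)$, equation \eqref{eq} has a unique solution $u\in X^1_T$, and
\begin{equation}\label{energy}
E(u(t))=E(u_0)-\re\int_0^t\scal{g}{\partial_tu}dt'.
\end{equation}
If $(u_0,g)$ and $(v_0,h)$ range over a bounded set, their solutions satisfy
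\begin{equation}\label{lip}
\nor{u-v}{X^1_T}+\nor{\partial_t(u-v)}{L^2([0,T],H^{-1})}\leq C\nor{u_0-v_0}{1}+C\nor{g-h}{L^2([0,T],H^1)}.
\end{equation}
{\rm(ii)} For $s\geq1$ and $R>0$ there are $\tau_0\in\,]0,1]$ and $C$ such that free solutions with $\nor{u_0}{s},\nor{v_0}{s}\leq R$ belong to $C([0,\tau_0],H^s)$ and satisfy
\begin{equation}\label{short}
\nor{u(t)-v(t)-S(t)(u_0-v_0)}{s}\leq Ct^\theta\nor{u_0-v_0}{s},\qquad 0\leq t\leq\tau_0 .
\end{equation}
\end{prop}

\begin{proof}
By \eqref{linest} and \eqref{cubic}, the map $u\mapsto S(t)u_0+\cI(\kappa\cN(u)+g)$ is a contraction on a ball of $X^s_{\tau_0}$, where $\tau_0$ and the radius depend only on $s$ and on a bound for the data. Its fixed point depends on the data in a Lipschitz way. Estimate \eqref{cubic} on small intervals also gives uniqueness in $X^1_T$, so the solution does not depend on $s$. Applying \eqref{cubic} on $[0,t]$ gives \eqref{short}.

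It is enough to check \eqref{energy} for $t\leq1$. Let $u_n=\mathbf 1_{[1,n]}(A)u$, so that $u_n\to u$ in $X^1_t$. The equation yields
$$\frac{d}{dt}E(u_n)=\kappa\re\scal{\cN(u_n)-\cN(u)}{\partial_tu_n}-\re\scal{g}{\partial_tu_n}.$$
Now $\mathbf 1_{[0,t]}(\cN(u_n)-\cN(u))$ tends to $0$ in $L^2(\R\times M)$ and, by Lemma \ref{lemtri}, in $X^{1,-b'}$. On the other hand $\partial_tu_n$ is the sum of $-iAu_n$, which is bounded in $X^{-1,b'}_t$, and of a term bounded in $L^2([0,t]\times M)$. So the integral of the first term tends to $0$. Since $\partial_tu_n\to\partial_tu$ in $L^2([0,t],H^{-1})$, we obtain \eqref{energy}.

By the equation again,
$$|\re\scal{g}{\partial_tu}|\leq|\scal{g}{Au+\kappa\cN(u)}|\leq C\nor{g}{1}(1+E(u)),$$
so Gronwall's lemma bounds $\nor{u(t)}{1}$ on $[0,T]$. The local result can thus be iterated on a bounded number of overlapping intervals. A partition of unity in time gives $u\in X^1_T$ and the bound on the first term of \eqref{lip}. The bound on the second term then follows from the equation.
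\end{proof}

\section{An estimate for the difference of two solutions}

The point of the next lemma is that $K$ does not depend on $\tau$.

\begin{lemma}\label{lemlin}
Let $s\geq1$. There is $K$, and for every $\tau\in\,]0,1]$ a constant $C_\tau$, such that
$$\nor{f}{s}\leq K\tau^{-1/2}\nor{aS(t)f}{L^2([0,\tau],H^s)}+C_\tau\nor{f}{-1},\qquad f\in H^s .$$
\end{lemma}

\begin{proof}
Let $\Phi_r$ be the geodesic flow on the unit cosphere bundle $S^*M$, and let $Y$ be its generator. Define $q=\int_0^{T_0}(T_0-r)\,a^2\circ\Phi_r\,dr\in C^\infty(S^*M)$. An integration by parts, Assumption \ref{GCC} and the compactness of $S^*M$ give
$$Yq+T_0a^2=\int_0^{T_0}a^2\circ\Phi_r\,dr\geq c>0 .$$
Let $Q$ be a classical pseudodifferential operator with principal symbol $\frac12|\xi|^{2s-1}q(x,\xi/|\xi|)$. The Hamiltonian vector field of $|\xi|^2$ equals $2Y$ on $S^*M$. Hence $i[A,Q]+T_0\,aA^sa$ has order $2s$, and its principal symbol is at least $c|\xi|^{2s}$. By G\aa rding's inequality \cite[Chapter II]{Taylor}, every $v\in C^\infty(M)$ satisfies
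$$\frac c2\nor{v}{s}^2\leq\re\scal{i[A,Q]v}{v}+T_0\nor{av}{s}^2+C\nor{v}{s-1/2}^2 .$$
Take $v=S(t)f$, with $f$ smooth. The Sobolev norms of $v$ are constant in time, $\scal{i[A,Q]v}{v}=\frac{d}{dt}\scal{Qv}{v}$, and $|\scal{Qv}{v}|\leq C\nor{f}{s-1/2}^2$. Averaging over $[0,\tau]$ therefore gives
$$\frac c2\nor{f}{s}^2\leq\frac{T_0}{\tau}\int_0^\tau\nor{aS(t)f}{s}^2dt+\frac C\tau\nor{f}{s-1/2}^2 .$$
By interpolation, the last term is at most $\frac c4\nor{f}{s}^2+C_\tau\nor{f}{-1}^2$. The general case follows by density.
\end{proof}

\begin{prop}\label{propkey}
Let $s\geq1$, $R>0$ and $T>0$. There are $\tau\in\,]0,T]$ and $C$ such that any two free solutions of \eqref{eq} with $\nor{u_0}{s},\nor{v_0}{s}\leq R$ satisfy
$$\nor{u_0-v_0}{s}\leq C\nor{a(u-v)}{L^2([0,\tau],H^s)}+C\nor{u_0-v_0}{-1}.$$
\end{prop}

\begin{proof}
Let $f=u_0-v_0$ and $\tau\leq\min(\tau_0,T)$. Lemma \ref{lemlin} and \eqref{short} give
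$$\nor{f}{s}\leq K\tau^{-1/2}\nor{a(u-v)}{L^2([0,\tau],H^s)}+KC\tau^\theta\nor{f}{s}+C_\tau\nor{f}{-1},$$
where $K$ and $C$ do not depend on $\tau$. Choose $\tau$ so that $KC\tau^\theta\leq1/2$.
\end{proof}

\section{Observability}

\subsection{Solutions that are stationary on $\omega$}

\begin{prop}\label{proprigid}
Let $T>0$. A free solution of \eqref{eq} such that $a\,\partial_tu=0$ on $[0,T]\times M$ is zero.
\end{prop}

\begin{proof}
Let $J=[0,T/2]$. We show by induction on the integer $s\geq1$ that $u$ is bounded in $H^s$ on $J$. This is true for $s=1$. Assume it for some $s$, and apply Proposition \ref{propkey}, with $\tau\leq T/2$, to the free solutions $u(t+\cdot)$ and $u(t'+\cdot)$, where $t,t'\in J$. The observation term vanishes, because $au$ is independent of time on $[0,T]$. Since $u\in C^1(J,H^{-1})$, we get
\begin{equation}\label{liptime}
\nor{u(t)-u(t')}{s}\leq C\nor{u(t)-u(t')}{-1}\leq C|t-t'| .
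\end{equation}
So $\partial_tu$ is bounded in $H^s$ on $J$. Moreover $\cN(u)$ is bounded in $H^{s-1}$: for $s=1$ because $H^1\subset L^6$, and for $s\geq2$ because $H^s$ is an algebra. Thus $Au=i\partial_tu-\kappa\cN(u)$ is bounded in $H^{s-1}$, and $u$ is bounded in $H^{s+1}$. This completes the induction.

By \eqref{liptime}, $u\in C(J,H^s)$ for all $s$, and the equation then gives $u\in C^\infty(J\times M)$. The function $v=\partial_tu$ vanishes on $J\times\omega$ and solves
$$i\partial_tv+\Delta v-(1+2\kappa|u|^2)v-\kappa u^2\overline v=0 .$$
By Assumption \ref{UC}, $v=0$ on $J\times M$. Hence $Au_0+\kappa\cN(u_0)=0$. Pairing with $u_0$ gives $u_0=0$, and so $u=0$.
\end{proof}

\subsection{Observability estimate}

\begin{prop}\label{propobs}
Let $T>0$ and $E_*>0$. There is $C$ such that every free solution of \eqref{eq} with $E(u_0)\leq E_*$ satisfies
$$E(u_0)\leq C\int_0^T\nor{a\,\partial_tu}{-1}^2dt .$$
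\end{prop}

\begin{proof}
Otherwise there are free solutions $u_n$, with $\lambda_n=\nor{u_n(0)}{1}$ positive and bounded, such that $v_n=u_n/\lambda_n$ satisfies
$$i\partial_tv_n=Av_n+\kappa\lambda_n^2\cN(v_n),\qquad a\,\partial_tv_n\to0\quad\text{in }L^2([0,T],H^{-1}).$$
By \eqref{lip}, applied to $u_n$ and $0$, the sequence $v_n$ is bounded in $X^1_T$. It is then bounded in $C([0,T],H^1)\cap C^1([0,T],H^{-1})$. As $H^1$ embeds compactly in $L^4$, Ascoli's theorem allows us to assume that $\lambda_n\to\lambda$, and that $v_n\to v$ weakly in $X^1_T$ and strongly in $C([0,T],L^4)$. Then $\cN(v_n)\to\cN(v)$ in $C([0,T],L^{4/3})\subset C([0,T],H^{-1})$, so that
$$i\partial_tv=Av+\kappa\lambda^2\cN(v),\qquad a\,\partial_tv=0 .$$
Proposition \ref{proprigid} gives $v=0$. Indeed, it applies to $\lambda v$ if $\lambda>0$, and to $v$, with $\kappa=0$, if $\lambda=0$.

The commutator $[A,a]$ maps $L^2$ to $H^{-1}$. Therefore
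$$A(av_n)=ia\,\partial_tv_n-\kappa\lambda_n^2\,a\,\cN(v_n)+[A,a]v_n\longrightarrow0\quad\text{in }L^2([0,T],H^{-1}),$$
that is, $av_n\to0$ in $L^2([0,T],H^1)$. Apply Proposition \ref{propkey} with $s=1$ to $u_n$ and $0$, and divide by $\lambda_n$. We get
$$1\leq C\nor{av_n}{L^2([0,T],H^1)}+C\nor{v_n(0)}{-1}\longrightarrow0,$$
a contradiction.
\end{proof}

\section{Controllability}

Call $g$ \emph{admissible} if it belongs to $C([0,1],H^1)$, is supported in $[0,1]\times\overline\omega$, and vanishes at $t=0$ and $t=1$. The operator $B=aA^{-1}a$ maps $H^{-1}$ to $H^1$, and $\scal{Bf}{f}=\nor{af}{-1}^2$. Fix $\chi\in C_0^\infty(]0,1[)$ with $0\leq\chi\leq1$ and $\chi=1$ on $[1/3,2/3]$. To a free solution $w$ we attach the admissible control
$$Gw=\chi(t)\,B\,\partial_tw .$$
If $E(w(0))\leq E_*$, then, with constants $C,c>0$ depending on $E_*$,
\begin{equation}\label{G}
\nor{Gw}{L^\infty([0,1],H^1)}\leq C\nor{w(0)}{1},\qquad\int_0^1\scal{Gw}{\partial_tw}dt\geq c\,E(w(0)).
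\end{equation}
The first bound comes from the equation and the conservation of energy. The second comes from Proposition \ref{propobs} on $[1/3,2/3]$, since $E(w(1/3))=E(w(0))$.

\subsection{Decreasing the energy}

\begin{prop}\label{propstep}
Let $\kappa=1$ and $E_*>0$. There are $\rho\in\,]0,1[$ and $C$ such that, if $E(u_0)\leq E_*$, some admissible $g$ with $\nor{g}{L^\infty([0,1],H^1)}\leq C$ gives a solution of \eqref{eq} with $E(u(1))\leq\rho E(u_0)$.
\end{prop}

\begin{proof}
Let $w$ be the free solution with $w(0)=u_0$, and take $g=\varepsilon Gw$ with $0<\varepsilon\leq1$. By \eqref{lip} and \eqref{G}, $\nor{\partial_t(u-w)}{L^2([0,1],H^{-1})}\leq C\varepsilon\nor{u_0}{1}$. So \eqref{energy} and \eqref{G} give
\begin{align*}
E(u(1))&=E(u_0)-\varepsilon\int_0^1\scal{Gw}{\partial_tw}dt-\varepsilon\re\int_0^1\scal{Gw}{\partial_t(u-w)}dt\\
&\leq(1-c\varepsilon+C\varepsilon^2)E(u_0).
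\end{align*}
The constants depend only on $E_*$, and it remains to fix $\varepsilon$ small.
\end{proof}

\subsection{Control near $0$}

\begin{prop}\label{proplocal}
Let $\kappa=1$. There are $\delta>0$ and $C$ such that, if $\nor{u_0}{1}\leq\delta$, some admissible $g$ with $\nor{g}{L^\infty([0,1],H^1)}\leq C$ gives a solution of \eqref{eq} with $u(1)=0$.
\end{prop}

\begin{proof}
For $\varphi\in H^1$, let $w=S(t)\varphi$, $g_\varphi=Gw$, and $\Gamma\varphi=i\int_0^1S(-t)g_\varphi(t)\,dt$. Then $\Gamma$ is a bounded linear operator on $H^1$. Since $Aw=i\partial_tw$, estimate \eqref{G} for the linear equation gives, by homogeneity,
$$\scal{\Gamma\varphi}{A\varphi}=i\int_0^1\scal{g_\varphi}{Aw}dt=\int_0^1\scal{Gw}{\partial_tw}dt\geq c\nor{\varphi}{1}^2 .$$
By the Lax--Milgram theorem, $\Gamma$ is an isomorphism of $H^1$.

Let $u_\varphi$ solve \eqref{eq} with $\kappa=1$, datum $u_0$ and control $g_\varphi$. By Duhamel's formula, $u_\varphi(1)=0$ if and only if $\varphi$ is a fixed point of
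$$\Psi(\varphi)=\Gamma^{-1}\big(u_0+S(-1)\,(\cI\cN(u_\varphi))(1)\big).$$
Suppose that $u_0$, $\varphi$ and $\psi$ have $H^1$ norms at most $r\leq1$. By \eqref{lip}, $\nor{u_\varphi}{X^1_1}\leq Cr$ and $\nor{u_\varphi-u_\psi}{X^1_1}\leq C\nor{\varphi-\psi}{1}$. So \eqref{cubic} gives
$$\nor{\Psi(\varphi)}{1}\leq C\nor{u_0}{1}+Cr^3,\qquad\nor{\Psi(\varphi)-\Psi(\psi)}{1}\leq Cr^2\nor{\varphi-\psi}{1}.$$
Choose $r$ with $Cr^2\leq1/2$, and then $\delta\leq r$ with $C\delta\leq r/2$. Then $\Psi$ is a contraction of the closed ball of radius $r$.
\end{proof}

\subsection{Proof of Theorem \ref{thmcontrol}}

Let $E_*$ bound the energy on the ball $\{\nor{f}{1}\leq R_0\}$. Take $\rho$ and $\delta$ from Propositions \ref{propstep} and \ref{proplocal}, and an integer $n$ with $2\rho^nE_*\leq\delta^2$. Apply Proposition \ref{propstep} $n$ times, and then Proposition \ref{proplocal}. After multiplication by $e^{it}$, this yields a control for \eqref{nls} that steers $u_0$ to $0$ in time $T_1=n+1$.

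In the same way, there is a solution $v$ of \eqref{nls}, with control $h$, that goes from $\overline{u_1}$ to $0$ in time $T_1$. Then $\overline v(T_1-t)$ belongs to $X^1_{T_1}$, solves \eqref{nls} with control $\overline h(T_1-t)$, and goes from $0$ to $u_1$.

Put the two controls end to end, and let $T=2T_1$. Each piece vanishes at both ends of its time interval, so the resulting control lies in $C([0,T],H^1)$. It is supported in $[0,T]\times\overline\omega$, and both its norm and $T$ are bounded in terms of $R_0$, with $T$ independent of $u_0$ and $u_1$. By uniqueness, the solution in $X^1_T$ given by Proposition \ref{propCauchy} agrees with the successive pieces. Hence $u(T)=u_1$.\qed

\section{Stabilization}

\begin{proof}[Proof of Theorem \ref{thmstab}]
Equation \eqref{damped} is \eqref{eq} with $\kappa=1$ and $g=B\partial_tu$. The operator $B$ is compact on $H^{-1}$. If $Bf=if$, then $f\in H^1$ and $i\nor{f}{0}^2=\scal{Bf}{f}$ is real, so $f=0$. Thus $i-B$ is invertible on $H^{-1}$, and \eqref{damped} is equivalent to \eqref{eq} with
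$$g=F(u):=B(i-B)^{-1}(Au+\cN(u)).$$
The map $F:H^1\to H^1$ is Lipschitz on bounded sets, so the contraction argument of Proposition \ref{propCauchy} gives local existence and uniqueness. By \eqref{energy},
$$E(u(t))=E(u_0)-\int_0^t\nor{a\,\partial_tu}{-1}^2dt',$$
and the solution exists for all $t\geq0$.

Let $E(u_0)\leq E_*$ and $D=E(u_0)-E(u(1))$. Then $\nor{g}{L^2([0,1],H^1)}^2\leq CD\leq CE_*$. If $w$ is the free solution with $w(0)=u_0$, Proposition \ref{propobs} and \eqref{lip} give
$$E(u_0)\leq C\int_0^1\nor{a\,\partial_tw}{-1}^2dt\leq CD+C\nor{\partial_t(u-w)}{L^2([0,1],H^{-1})}^2\leq CD .$$
Hence $E(u(1))\leq\rho(E_*)E(u_0)$ for some $\rho(E_*)\in\,]0,1[$. By iteration, the energy falls below $1$ within a time that depends only on $R_0$. From then on it is multiplied by at most $\rho(1)$ in each unit of time. Since it is nonincreasing and comparable to $\nor{u}{1}^2$, the theorem follows with $e^{-2\gamma}=\rho(1)$.
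\end{proof}

\appendix
\section{The trilinear estimate}

We prove Lemma \ref{lemtri} by the interpolation argument of \cite[Proposition 2.5]{BGT}. That reference is written for surfaces, and we need dimension $3$ and an exponent $b'$ that does not depend on $s$.

By duality, we must bound $\int_I\int_M\overline{u_0}u_1\overline{u_2}u_3$ by $C_s\nor{u_0}{X^{-s,b'}}\prod_{j=1}^3\nor{u_j}{X^{s,b}}$. Split each $u_j$ into orthogonal pieces
$$v_j(t)=\int_{L_j\leq\langle\tau\rangle<2L_j}e^{it\tau}S(t)f_j(\tau)\,d\tau,\qquad f_j=\mathbf 1_{[N_j,2N_j[}(A^{1/2})f_j,$$
where $N_j,L_j\geq1$ are dyadic and $\langle\tau\rangle=(1+\tau^2)^{1/2}$. By density we may assume that there are finitely many pieces. Put
$$m_j=\nor{v_j}{L^2(\R\times M)},\qquad P=\left|\int_I\int_M\overline{v_0}v_1\overline{v_2}v_3\right|.$$
The conjugates play no role below, so we may assume $N_1\geq N_2,N_3$.

The Cauchy--Schwarz inequality gives $\int\nor{f_j(\tau)}{0}d\tau\leq CL_j^{1/2}m_j$. So Minkowski's inequality and Assumption \ref{bilin} yield
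\begin{equation}\label{fine}
P\leq\nor{v_0v_2}{L^2(I\times M)}\nor{v_1v_3}{L^2(I\times M)}\leq C(N_2N_3)^{s_0}\prod_{j=0}^3L_j^{1/2}m_j .
\end{equation}
We also have $\nor{v_j}{L^\infty(\R,L^2)}\leq CL_j^{1/2}m_j$, and hence $\nor{v_j}{L^4(\R,L^2)}\leq CL_j^{1/4}m_j$. For any integer $k\geq0$, Leibniz's rule and the embedding $H^2\subset L^\infty$ give, at each time,
$$\nor{v_1\overline{v_2}v_3}{k}\leq C_kN_1^k(N_2N_3)^2\nor{v_1}{0}\nor{v_2}{0}\nor{v_3}{0}.$$
As $\nor{v_0}{-k}\leq N_0^{-k}\nor{v_0}{0}$, H\"older's inequality in time yields
\begin{equation}\label{crude}
P\leq C_k\left(\frac{N_1}{N_0}\right)^k(N_2N_3)^2\prod_{j=0}^3L_j^{1/4}m_j .
\end{equation}

Fix $\eta\in\,]0,1[$ so small that $\sigma=(1-\eta)s_0+2\eta<1$, and then $b'<1/2$ with $\beta=b'-1/2+\eta/4>0$. Neither depends on $s$. Let $c_0=N_0^{-s}L_0^{b'}m_0$, and $c_j=N_j^sL_j^{b'}m_j$ for $j=1,2,3$. Take the geometric mean of \eqref{fine} and \eqref{crude} with weights $1-\eta$ and $\eta$, choosing $k=0$ if $N_0\leq N_1$ and a fixed $k\geq2s/\eta$ otherwise. Since $s\geq1$, we obtain
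$$P\leq C_s\min\left(\frac{N_0}{N_1},\frac{N_1}{N_0}\right)^s(N_2N_3)^{\sigma-1}\prod_{j=0}^3L_j^{-\beta}c_j .$$
The $\ell^2$ norm of $c_j$ over $(N_j,L_j)$ is at most $C_s\nor{u_0}{X^{-s,b'}}$ for $j=0$, and at most $C_s\nor{u_j}{X^{s,b}}$ for $j\geq1$. We sum in the $L_j$ and in $N_2,N_3$ by the Cauchy--Schwarz inequality, and then in $N_0,N_1$ by Schur's test. This proves Lemma \ref{lemtri}.\qed

\end{document}
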